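# Distributed Source Coding Using Independent Interleavers: A Converse to the Berger–Tung Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-letter rate-distortion region of Jana and Blahut and of Muramatsu, for stationary memoryless sources with finite alphabets and single-letter distortion measures. Suppose that the test channels of all encoders but one are equivariant under the permutations of each frame of $k$ symbols. We prove that the resulting rates and distortions are within $O(k^{-1/4}\log k)$ of the single-letter Berger–Tung region with time sharing, at every block length. In particular, as $k\to\infty$, independent random interleavers remove any gain that a code has over this region, even when the decoder knows the interleavers. In an example, a gain of order $k^{-1/2}$ survives. Among primitive permutation groups of growing degree, only the alternating and symmetric groups remove the gain for every source.

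## I. Introduction

In the distributed source coding problem of Jana and Blahut [1], several encoders describe correlated sources to one decoder, which has side information and makes lossless and lossy reproductions. Muramatsu [2] characterized the rate-distortion region as a union over general test channels and attained it with constrained-random-number generators (see also [3], [4]).

For memoryless sources, memoryless test channels give the Berger–Tung region [5], [6], which can be strictly smaller [7]–[9]. Example 6 of [2] attributes the loss to the restriction to stationary memoryless auxiliary sources. We show that a much weaker restriction already causes the entire loss. The test channels may have arbitrary memory and algebraic structure, and are required only to have no preferred order of the symbols within long frames.

Our results, all for finite-alphabet stationary memoryless sources, are the following.

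- If the test channels of all encoders but one are equivariant under the even permutations of each frame of length $k$, the gain over the Berger–Tung region with time sharing is $O(k^{-1/4}\log k)$. The number of encoders, the source distribution, the side information and the single-letter distortion measures are arbitrary.
- The same bound holds for any code whose encoders are preceded by independent uniform interleavers of depth $k$. More generally, it holds for encoders drawn independently from permutation-invariant ensembles, with any decoder.
- The bound cannot be improved to $o(k^{-1/2})$. The gain need not vanish if the alternating group is replaced by a primitive group that does not contain it.

Section II fixes the notation. Section III defines the regions, states the results and compares them with earlier work. Section IV proves the converse, using two lemmas from the Appendix. Section V constructs the test channels that show its limits.

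## II. Definitions and Notations

Logarithms have base 2. We write $h$ for the binary entropy function, $\chi$ for the indicator of a statement, $\|\cdot\|$ for the $\ell_1$ norm, and $[n]\equiv\{1,\dots,n\}$.

As in [2], $\mathcal I\equiv[L]$ indexes the encoders, $\mathcal I_0\subset\mathcal I$ indexes the sources reproduced losslessly, and the finite set $\mathcal J$ indexes the other reproductions. For $\mathcal A\subset\mathcal I$, let $X_{\mathcal A}\equiv\{X_i\}_{i\in\mathcal A}$ and $\mathcal A^c\equiv\mathcal I\setminus\mathcal A$. We abbreviate $X_{\mathcal I}$ to $X$ and denote its alphabet by $\mathcal X$.

The source $X$ and the side information $Y$ have a joint distribution $P$ on finite alphabets. The marginal $P_i$ of $X_i$ is positive without loss of generality, but $P$ may have zeros. The block $(X^n,Y^n)$ consists of independent copies $(X(t),Y(t))$, $t\in[n]$, and $X(\mathcal T)\equiv\{X(t)\}_{t\in\mathcal T}$.

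Each distortion measure is a function $d_j:\mathcal X\times\mathcal Y\times\mathcal Z_j\to[0,d_{\max}]$ with $\mathcal Z_j$ finite, and $d_j^{(n)}$ is its average over a block. The constants in $O(\cdot)$ depend only on $L$, $P$ and $d_{\max}$.

Let $\mathrm{Sym}_k$ and $\mathrm{Alt}_k$ be the symmetric and alternating groups on $[k]$. A subgroup of $\mathrm{Sym}_k$ is *primitive* if it is transitive and preserves no nontrivial partition of $[k]$. A permutation $\sigma$ acts on a sequence by moving the entry in position $t$ to position $\sigma(t)$. When $k$ divides $n$, we split $[n]$ into $n/k$ intervals of length $k$, called *frames*. For a subgroup $\Gamma\subset\mathrm{Sym}_k$, the group $\Gamma^{n/k}$ acts on each frame separately.

## III. Definition of Rate-Distortion Regions

We begin with the multi-letter and single-letter regions.

**Definition 1.** An *$n$-letter scheme* consists of test channels $\mu_i$ from $X_i^n$ to finite-valued variables $W_i$, $i\in\mathcal I$, and reproductions $Z_j^n$, $j\in\mathcal J$, that are functions of $(W_{\mathcal I},Y^n)$. We require $W_i=X_i^n$ for $i\in\mathcal I_0$. The joint distribution is
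$$P^n(\boldsymbol x,\boldsymbol y)\prod_{i\in\mathcal I}\mu_i(w_i|\boldsymbol x_i).\tag{1}$$
The scheme *attains* $(R_{\mathcal I},D_{\mathcal J})$ if
$$\sum_{i\in\mathcal A}R_i\ge\frac1nI(X^n_{\mathcal A};W_{\mathcal A}|W_{\mathcal A^c},Y^n),\qquad D_j\ge E\,d_j^{(n)}(X^n,Y^n,Z_j^n)\tag{2}$$
for all nonempty $\mathcal A\subset\mathcal I$ and all $j\in\mathcal J$.

Randomized reproductions attain no further points. The closure of the set of points attained by all schemes is the operational rate-distortion region $\mathcal R_{\rm OP}$ [1], [2, Theorem 1 and Example 6].

**Definition 2.** Consider finite-valued variables with a distribution of the form
$$\mu_Q(q)\,P(x,y)\prod_{i\in\mathcal I}\kappa_i(u_i|x_i,q),\tag{3}$$
where $U_i=X_i$ for $i\in\mathcal I_0$, together with functions $Z_j$ of $(Q,U_{\mathcal I},Y)$. The *Berger–Tung region* $\mathcal R_{\rm BT}$ is the closure of the set of points that satisfy, for some such variables,
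$$\sum_{i\in\mathcal A}R_i\ge I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},Y,Q),\qquad D_j\ge E\,d_j(X,Y,Z_j)$$
for all nonempty $\mathcal A\subset\mathcal I$ and all $j\in\mathcal J$.

Next, we define the symmetry condition.

**Definition 3.** A test channel $\mu_i$ is *$\Gamma$-equivariant* if for every $\sigma\in\Gamma^{n/k}$ there is a bijection $\hat\sigma$ of its output alphabet such that
$$\mu_i(\hat\sigma w|\sigma\boldsymbol x_i)=\mu_i(w|\boldsymbol x_i)\quad\text{for all }w,\boldsymbol x_i.\tag{4}$$
Let $\mathcal R(\Gamma)$ be the closure of the set of points attained by schemes whose test channels are all $\Gamma$-equivariant, where $n$ ranges over the multiples of $k$. Let $\mathrm{gap}(\Gamma)$ be the infimum of all $\varepsilon\ge0$ such that adding $\varepsilon$ to every coordinate maps $\mathcal R(\Gamma)$ into $\mathcal R_{\rm BT}$.

**Remark 1.** The output alphabet need not be a Cartesian product. For example, $W_i$ may consist of a uniformly random permutation and the output of an arbitrary encoder applied to the permuted source. Such a $W_i$ has no letters to which de Finetti's theorem could be applied.

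The main result is as follows.

**Theorem 1.**

(a) For every source and distortion measures as in Section II and every $\Gamma$, we have $\mathcal R_{\rm BT}\subset\mathcal R(\Gamma)\subset\mathcal R_{\rm OP}$. If $k\ge2$ and $\mathrm{Alt}_k\subset\Gamma$, then
$$\mathrm{gap}(\Gamma)=O(k^{-1/4}\log k).$$
Consequently, $\bigcap_k\mathcal R(\mathrm{Sym}_k)=\mathcal R_{\rm BT}$.

(b) There are a two-encoder problem and a constant $c>0$ such that $\mathrm{gap}(\mathrm{Sym}_k)\ge ck^{-1/2}$ for all sufficiently large $k$.

(c) Let $\Gamma_k\subset\mathrm{Sym}_k$ be primitive groups, where $k$ ranges over an infinite set. Then $\mathrm{gap}(\Gamma_k)\to0$ for every problem as in Section II if and only if $\mathrm{Alt}_k\subset\Gamma_k$ for all but finitely many $k$.

The converse in (a) follows from a finite-length statement, which also allows one arbitrary test channel.

**Theorem 2.** Let $k\ge2$ divide $n$. Consider an $n$-letter scheme whose test channels, with at most one exception, are $\mathrm{Alt}_k$-equivariant. Then there are variables $(Q,U_{\mathcal I},Z_{\mathcal J})$ as in Definition 2 such that
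$$I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},Y,Q)\le\frac1nI(X^n_{\mathcal A};W_{\mathcal A}|W_{\mathcal A^c},Y^n)+\varepsilon_k,\tag{5}$$
$$E\,d_j(X,Y,Z_j)\le E\,d_j^{(n)}(X^n,Y^n,Z_j^n)+\varepsilon_k\tag{6}$$
for all $\mathcal A$ and $j$. Here $\varepsilon_k=O(k^{-1/4}\log k)$ depends neither on $n$ nor on the scheme.

*Proof of Theorem 1.* We combine the following facts.

1. Memoryless test channels are equivariant. If $\mu_Q$ is rational, assign values of $Q$ to the frames in the proportions $\mu_Q$, and use $\kappa_i(\cdot|\cdot,q)$ throughout each frame with value $q$. Taking the closure gives $\mathcal R_{\rm BT}\subset\mathcal R(\Gamma)$. The inclusion in $\mathcal R_{\rm OP}$ holds for all schemes. Theorem 2, proved in Section IV, gives the rest of (a).
2. Statement (b) is proved in Section V-A, for a source with $\mathcal I_0=\emptyset$ whose encoders share a nonconstant common part. In particular, $\mathcal R_{\rm OP}\ne\mathcal R_{\rm BT}$ for that source.
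3. The "if" part of (c) follows from (a). For the other direction, we use Maróti's theorem [10]: a primitive subgroup of $\mathrm{Sym}_k$ that does not contain $\mathrm{Alt}_k$ has order less than $50k^{\sqrt k}$. Along any infinite sequence of such groups, Theorem 3 in Section V-B applies to the source of (b). Hence points of $\mathcal R(\Gamma_k)$ converge to a point outside the closed set $\mathcal R_{\rm BT}$, and the gap does not tend to zero. ∎

**Remark 2.** Theorem 2 also applies to the information-spectrum regions $\mathcal R_{\rm IT}(\boldsymbol W,\boldsymbol Z)\subset\mathcal R_{\rm CRNG}(\boldsymbol W,\boldsymbol Z)$ of [2] when their spectral entropies are finite. The rate bound
$$\overline H(\boldsymbol W_{\mathcal A}|\boldsymbol W_{\mathcal A^c},\boldsymbol Y)-\sum_{i\in\mathcal A}\underline H(\boldsymbol W_i|\boldsymbol X_i)$$
is at least the limit superior in probability of the normalized information density whose mean appears in (2). These densities are uniformly integrable because $\mathcal X$ is finite (cf. [11]), and the distortions are bounded. Thus the bounds of [2] imply (2) up to $o(1)$. If the test channels are $\mathrm{Alt}_k$-equivariant with $k\to\infty$ along a sequence of block lengths, both regions lie in $\mathcal R_{\rm BT}$.

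The following examples give operational consequences and relate them to earlier work.

**Example 1 (independently drawn encoders).** Let the encoders be random functions $\Phi_i:\mathcal X_i^n\to\mathcal M_i$, independent of each other and of the source, and known to the decoder. Assume that
$$\Phi_i\circ\sigma\text{ has the distribution of }\Phi_i\quad\text{for all }\sigma\in\mathrm{Alt}_k^{n/k},$$
for every $i\notin\mathcal I_0$ with at most one exception. This holds when any fixed encoder is preceded by a uniform interleaver on each frame. With $k=n$, it holds for every ensemble that is invariant under coordinate permutations.

Suppose that some decoder has average distortions $D_j$ and recovers $X^n_{\mathcal I_0}$ with average error probability $p$. For $i\notin\mathcal I_0$, put $W_i\equiv(\Phi_i,\Phi_i(X_i^n))$. Each invariant encoder then satisfies (4) with $\hat\sigma(\varphi,m)\equiv(\varphi\circ\sigma^{-1},m)$. We have
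$$I(X^n_{\mathcal A};W_{\mathcal A}|W_{\mathcal A^c},Y^n)=H(W_{\mathcal A}|W_{\mathcal A^c},Y^n,\Phi_{\mathcal I})\le\sum_{i\in\mathcal A}\log|\mathcal M_i|+1+np\log|\mathcal X|,$$
where the equality uses the independence of the encoders and the inequality uses Fano's inequality. By Theorem 2, the rates and distortions are within $O(k^{-1/4}\log k+p)$ of $\mathcal R_{\rm BT}$.

The closest results that we know are [12] and [13]. Shirani and Pradhan [12] define single-letter coding ensembles by several conditions, one of which is permutation invariance. They bound the correlation between the encoder outputs and deduce suboptimality in examples. Bandemer, El Gamal and Kim [13] find the optimal rates of standard random code ensembles on interference networks. Example 1 uses only independence and invariance, and gives the Berger–Tung region as the bound for every finite memoryless source.

**Example 2 (known converses).** The test channel $W_i=X_i^n$ is equivariant. When $|\mathcal I\setminus\mathcal I_0|\le1$, Example 1 with $k=n\to\infty$ therefore covers all codes and gives $\mathcal R_{\rm OP}=\mathcal R_{\rm BT}$. This recovers known converses, including those of [14] and [15].

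Other converses for unrestricted codes give outer bounds that differ from $\mathcal R_{\rm BT}$ in general [5], [6], [16], or treat particular distortion measures, sources or regimes [17]–[19]. Theorem 2 restricts the code instead. It cannot allow two exceptional encoders, by the example of Körner and Marton [7].

**Remark 3.** We do not determine the best exponent in Theorem 1(a), which lies between $1/4$ and $1/2$. We also do not determine whether the time-sharing variable can be removed when $k=n$.

## IV. Proof of Converse

This section proves Theorem 2. The chain rule is used as in the Berger–Tung outer bound [5], [6], whose auxiliary variables lack the conditional independence in (3). To obtain that independence, we hide one source letter in a short buffer that each encoder shuffles separately. The variable $U_i$ is the *position* at which the $i$th component of the letter lands, and the outputs of the test channels become part of $Q$.

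Let $M\equiv2\lceil\sqrt k\rceil$. We may assume that $2(L+|\mathcal X|+3)\le M\le k/2$. For the finitely many other $k$, take $U_i\equiv X_i$ and enlarge the constant in $\varepsilon_k$.

### A. Removing the Exception

Suppose that $\mu_1$ is not equivariant. Draw $\Pi$ uniformly from $\mathrm{Alt}_k^{n/k}$, and replace $W_1$ by $(\Pi,W_1')$, where $W_1'$ is the output of $\mu_1$ on $\Pi X_1^n$. The new test channel satisfies (4) with $\hat\sigma(\pi,w)\equiv(\pi\sigma^{-1},w)$.

Given $\Pi=\pi$, the tuple $(\pi X^n,\pi Y^n,W_1',\hat\pi W_2,\dots,\hat\pi W_L)$ has the original distribution (1). Thus the mutual informations in (2) are unchanged, and the same distortions are attainable. From now on, all test channels are equivariant.

### B. Shuffling the Buffers

Call the last $M-1$ positions of each frame its *buffer*. Let $\mathcal T$ be the set of positions outside the buffers, and define
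$$N\equiv|\mathcal T|,\qquad\Delta\equiv(n-N)\log|\mathcal X|,\qquad I_{\mathcal B}\equiv I(X^n;W_{\mathcal B}|Y^n)\quad(\mathcal B\subset\mathcal I).$$
Then $n/N=1+O(M/k)$ and $\Delta/N=O(M/k)$.

Let $\sigma_i$ apply a uniform even permutation to each buffer, independently for all buffers and encoders, and independently of everything else. Put $\tilde X_i^n\equiv\sigma_iX_i^n$ and $\tilde W_i\equiv\hat\sigma_iW_i$. By (4), given the source and the permutations, the $\tilde W_i$ are independent with distributions $\mu_i(\cdot|\tilde X_i^n)$.

Fix a vector $\boldsymbol r$ with one entry $r_f\in\{0,\dots,M/2-1\}$ for each frame $f$. Let $F$ list the letters of $\tilde X^n$ in the first $r_f$ positions of the buffer of each frame $f$. Define
$$E_{\mathcal B}\equiv(\tilde W_{\mathcal B},F),\qquad G\equiv(\sigma_{\mathcal I},X(\mathcal T^c),Y(\mathcal T^c)),$$
where $\mathcal T^c\equiv[n]\setminus\mathcal T$. The variable $E_{\mathcal B}$ is a function of $(W_{\mathcal B},G)$, and $G$ is independent of $(X(\mathcal T),Y(\mathcal T))$.

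We first show that little is lost by keeping only $E_{\mathcal B}$. We have
$$I(X(\mathcal T);W_{\mathcal B},G|Y(\mathcal T))=I(X(\mathcal T);W_{\mathcal B}|X(\mathcal T^c),Y^n)\in[I_{\mathcal B}-\Delta,\ I_{\mathcal B}].\tag{7}$$
We also have
$$\begin{aligned}I(X(\mathcal T);W_{\mathcal B},G|Y(\mathcal T))&=I(X(\mathcal T);\tilde W_{\mathcal B},\tilde X(\mathcal T^c)|Y(\mathcal T))\\&\le I(X(\mathcal T);E_{\mathcal B}|Y(\mathcal T))+\Delta.\end{aligned}\tag{8}$$
The equality in (8) holds because $W_{\mathcal B}$ and $\tilde W_{\mathcal B}$ determine each other given $G$, and the conditional distribution of $\tilde W_{\mathcal B}$ depends on $G$ only through $\tilde X(\mathcal T^c)$. The inequality uses $H(\tilde X(\mathcal T^c))\le\Delta$.

For $t\in\mathcal T$, let
$$\Lambda_t\equiv\big(X(\mathcal T\cap[t-1]),\ Y(\mathcal T\setminus\{t\})\big),$$
which is independent of $(X(t),Y(t))$. From (7), (8) and the chain rule,
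$$I_{\mathcal B}-2\Delta\le\sum_{t\in\mathcal T}I(X(t);E_{\mathcal B},\Lambda_t|Y(t))\le I_{\mathcal B}.\tag{9}$$

The reproduction $Z_j(t)$ is a function of $(W_{\mathcal I},G,\Lambda_t,Y(t))$. Hence (8) also gives
$$\sum_{t\in\mathcal T}I(X(t);Z_j(t)|E_{\mathcal I},\Lambda_t,Y(t))\le I(X(\mathcal T);W_{\mathcal I},G|E_{\mathcal I},Y(\mathcal T))\le\Delta.$$
Let $Z_j'(t)$ be a fresh sample from the conditional distribution of $Z_j(t)$ given $(E_{\mathcal I},\Lambda_t,Y(t))$. The inequalities of Pinsker and Jensen yield
$$\frac1N\sum_{t\in\mathcal T}E\,d_j(X(t),Y(t),Z_j'(t))\le\frac nN\,E\,d_j^{(n)}(X^n,Y^n,Z_j^n)+d_{\max}\sqrt{\Delta/N}.\tag{10}$$

### C. Hiding One Letter

Fix $t\in\mathcal T$, and let $r$ be the entry of $\boldsymbol r$ for its frame. Number the buffer of this frame as $1,\dots,M-1$, and give position $t$ the number $M$. We call these $M$ positions the *window*.

Draw independent uniform even permutations $\tau_i$, $i\in\mathcal I$, of the window positions $r+1,\dots,M$. Define
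$$U_i\equiv\tau_i(M),\qquad V_i\equiv\hat\tau_i\tilde W_i,\qquad Q_{t,\boldsymbol r}\equiv(V_{\mathcal I},F,\Lambda_t).$$
Let $\pi_i$ be the restriction of $\tau_i\sigma_i$ to the window, and let $\xi_i$ be the part of $\tau_i\sigma_iX_i^n$ in the window.

On the window, $\sigma_i$ is uniform on the stabilizer of $M$ in $\mathrm{Alt}_M$. Given $\tau_i$, the permutation $\pi_i$ is therefore uniform on $\{\pi\in\mathrm{Alt}_M:\pi(M)=U_i\}$. This has two consequences.

First, $\tau_i$ and $\pi_i$ are independent given $U_i$. The conditional distribution of $(X^n,Y^n,F,V_{\mathcal I})$ given $(\tau_{\mathcal I},\pi_{\mathcal I})$ depends only on $\pi_{\mathcal I}$. Hence, for every $\mathcal B\subset\mathcal I$,
$$\tau_{\mathcal B}\leftrightarrow U_{\mathcal B}\leftrightarrow(X^n,Y^n,F,V_{\mathcal I}).\tag{11}$$
It follows that
$$\begin{aligned}I(X(t);E_{\mathcal B},\Lambda_t|Y(t))&=I(X(t);V_{\mathcal B},\tau_{\mathcal B},F,\Lambda_t|Y(t))\\&=I(X(t);V_{\mathcal B},U_{\mathcal B},F,\Lambda_t|Y(t))\\&\le I(X(t);Q_{t,\boldsymbol r},U_{\mathcal B}|Y(t)),\end{aligned}\tag{12}$$
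with equality throughout when $\mathcal B=\mathcal I$. The first equality holds because $\tau_{\mathcal B}$ is independent randomness and each $\hat\tau_i$ is a bijection. The second follows from (11).

Also by (11), a decoder that knows $(Q_{t,\boldsymbol r},U_{\mathcal I},Y(t))$ can sample $\tau_{\mathcal I}$ given $U_{\mathcal I}$, invert the maps $\hat\tau_i$, and generate $Z_j'(t)$. The result has the same joint distribution with $(X(t),Y(t))$ as in (10).

Second, the $\pi_i$ are independent and uniform on $\{\pi\in\mathrm{Alt}_M:\pi(M)>r\}$. Let $V$ consist of $V_{\mathcal I}$, $\Lambda_t$, and the part of $F$ that belongs to the other frames. Given the source letters in the window and $\pi_{\mathcal I}$, the distribution of $V$ depends only on the array $\xi$ with rows $\xi_i$. By (4), this channel from $\xi$ to $V$ is equivariant under separate even permutations of the rows. The channel depends on $t$ and on the other entries of $\boldsymbol r$, but not on $r$. Finally, $Q_{t,\boldsymbol r}$ consists of $V$ and the first $r$ columns of $\xi$.

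Therefore $(Q_{t,\boldsymbol r},U_{\mathcal I},X(t),Y(t))$ has the distribution $\nu_r$ of Lemma 1 in Appendix A.

### D. Averaging

Choose $(t,\boldsymbol r)$ uniformly and independently of the source. Put $Q\equiv(t,\boldsymbol r,Q_{t,\boldsymbol r})$ and $(X,Y)\equiv(X(t),Y(t))$, and let $\nu$ be the distribution of $(Q,U_{\mathcal I},X,Y)$.

Apply Lemma 1 for each $t$ and each choice of the entries of $\boldsymbol r$ in the other frames, and take the mixture. We obtain a distribution $\tilde\nu$ of the form (3) with
$$\|\nu-\tilde\nu\|=O(M^{-1/2}).\tag{13}$$
For $i\in\mathcal I_0$, the output $V_i$ determines $\xi_i$, so $(Q,U_i)$ determines $X_i$ under $\tilde\nu$. Since $U_i$ is generated from $(X_i,Q)$ with independent randomness, replacing it by $X_i$ changes neither the rate bounds nor the best distortions.

Under $\nu$, we have
$$\begin{aligned}H(X|Y,Q,U_{\mathcal A^c})-H(X|Y,Q,U_{\mathcal I})&\le\frac{I_{\mathcal I}-I_{\mathcal A^c}+2\Delta}{N}\\&\le\frac1nI(X^n_{\mathcal A};W_{\mathcal A}|W_{\mathcal A^c},Y^n)+O(M/k).\end{aligned}\tag{14}$$
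The first inequality follows from (9) and (12), applied to $\mathcal B=\mathcal I$ and $\mathcal B=\mathcal A^c$. The second uses
$$I_{\mathcal I}-I_{\mathcal A^c}=I(X^n_{\mathcal A};W_{\mathcal A}|W_{\mathcal A^c},Y^n)\le n\log|\mathcal X|.$$

By (13) and Lemma 2 in Appendix B, the left side of (14) changes by $O(M^{-1/2}\log M)$ when $\nu$ is replaced by $\tilde\nu$. Under $\tilde\nu$, it equals $I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},Y,Q)$. Since $M$ is of order $\sqrt k$, this proves (5).

Now use the decoder of Section IV-C under $\tilde\nu$, extending it arbitrarily where it is undefined. By (10) and (13), its distortion exceeds that of the scheme by at most $O(\sqrt{M/k}+M^{-1/2})=O(k^{-1/4})$. Some deterministic decoder does at least as well, which proves (6). ∎

## V. Construction of Test Channels

### A. A Gain of Order $k^{-1/2}$

This subsection proves Theorem 1(b). The source is modeled on the common-component example of Wagner, Kelly and Altuğ [8]. We choose the distortion measure so that a supporting hyperplane of $\mathcal R_{\rm BT}$ can be found exactly.

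Let $K,A_0,A_1,B_0,B_1$ be independent uniform bits, and put
$$X_1\equiv(K,A_0,A_1),\qquad X_2\equiv(K,B_0,B_1).$$
Let $Y$ be constant and $\mathcal I_0=\emptyset$. There is one reproduction $z=(s,a,b)\in\{0,1\}^3$, with distortion
$$d\equiv d_0+\tfrac1{500}\chi(s\ne K),\qquad d_0\equiv\chi(a\ne A_s)+\chi(b\ne B_s).$$

First, we show that every point of $\mathcal R_{\rm BT}$ satisfies
$$R_1+R_2+D\ge2\log\tfrac43+\tfrac1{1000}.\tag{15}$$
It suffices to treat one value of $Q$. Write $U\equiv(U_1,U_2)$, and let $(S,\hat A,\hat B)$ be the reproduction. Let $\rho_{s,a}$ be the distribution of two independent bits, indexed by $0$ and $1$, in which bit $s$ equals $a$ with probability $2/3$ and the other bit is uniform.

Given $(K,U)$, the pairs $(A_0,A_1)$ and $(B_0,B_1)$ are independent. Their conditional distributions $\alpha$ and $\beta$ are functions of $(K,U_1)$ and $(K,U_2)$, respectively. Since $-\log\rho_{s,a}(A_0,A_1)=\log3+\chi(a\ne A_s)$, we have
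$$\eta\equiv I(X;U)+E\,d_0-2\log\tfrac43=I(K;U)+E\big[D(\alpha\|\rho_{S,\hat A})+D(\beta\|\rho_{S,\hat B})\big],\tag{16}$$
where $D(\cdot\|\cdot)$ is the divergence.

Let $S_1$ be the index $s$ of a distribution $\rho_{s,a}$ nearest to $\alpha$ in total variation, with ties broken by a fixed rule. Define $S_2$ from $\beta$ in the same way. Distributions with different indices $s$ are at total variation distance at least $1/6$. If $S_1\ne S$, then $\alpha$ is at distance at least $1/12$ from $\rho_{S,\hat A}$, and Pinsker's inequality gives $D(\alpha\|\rho_{S,\hat A})\ge1/72$. The same holds for $S_2$. Thus (16) implies, for $v\in\{0,1\}$,
$$\Pr(S_1\ne S|K=v)+\Pr(S_2\ne S|K=v)\le144\eta.$$

Given $K=v$, the bits $S_1$ and $S_2$ are independent, so
$$\min_s\Pr(S_1\ne s|K=v)\le\Pr(S_1\ne S_2|K=v)\le144\eta.$$
Hence there is a function $g$ with $\Pr(S\ne g(K))\le288\eta$. There are two cases.

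- If $g$ is not the identity, then $\Pr(S\ne K)\ge1/2-288\eta$.
- If $g$ is the identity, then $\eta\ge1/1000$. Otherwise, Fano's inequality would give $\eta\ge I(K;U)\ge1-h(0.288)>0.1$, a contradiction.

In both cases, $\Pr(S\ne K)\ge1/2-500\eta$. Therefore
$$I(X;U)+E\,d=2\log\tfrac43+\eta+\tfrac1{500}\Pr(S\ne K)\ge2\log\tfrac43+\tfrac1{1000},$$
which proves (15).

Next, we construct a scheme with $n=k$. Both encoders compute the majority $S$ of $K(1),\dots,K(k)$, with ties resolved as $0$. Let $W_1$ consist of $S$ and the output of a binary symmetric channel with crossover probability $1/3$ on the input $A_S(1),\dots,A_S(k)$. Define $W_2$ in the same way from $B_S$. These test channels are $\mathrm{Sym}_k$-equivariant, and the rates $R_1=R_2=1-h(1/3)+1/k$ satisfy (2).

The decoder outputs $S$ and the two noisy bits, so the average of $d_0$ is $2/3$. Put $T\equiv\sum_t(-1)^{K(t)}$. Since $ET^2=k$ and $ET^4\le3k^2$, Hölder's inequality gives $E|T|\ge\sqrt{k/3}$. Thus
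$$\frac1k\sum_t\Pr(S\ne K(t))=\frac12-\frac{E|T|}{2k}\le\frac12-\frac1{2\sqrt{3k}}.$$
Using $2-2h(1/3)+2/3=2\log(4/3)$, we obtain a point of $\mathcal R(\mathrm{Sym}_k)$ with
$$R_1+R_2+D\le2\log\frac43+\frac1{1000}+\frac2k-\frac1{1000\sqrt{3k}}.$$
Comparison with (15) proves Theorem 1(b). ∎

### B. Groups of Subexponential Order

When the group is small, the encoders can use a common part of their sources to agree on the order of almost all symbols.

**Theorem 3.** Assume that $\mathcal I_0=\emptyset$ and that some nonconstant variable $K$ is almost surely a function of each $X_i$. Let $\Gamma_k\subset\mathrm{Sym}_k$ satisfy $\log|\Gamma_k|=o(k)$ along an infinite set of $k$. Then every point of $\mathcal R_{\rm OP}$ is a limit of points of $\mathcal R(\Gamma_k)$.

*Proof.* Fix $(R_{\mathcal I},D_{\mathcal J})\in\mathcal R_{\rm OP}$ and $\delta>0$. Take a code of some length $b$ with rates at most $R_i+\delta$ and expected distortions at most $D_j+\delta$. Let $(\varphi_{\mathcal I},\psi_{\mathcal J})$ be the code of length $k$ that applies it to $\lfloor k/b\rfloor$ consecutive blocks, with arbitrary reproductions in the remaining positions.

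Encoder $i$ draws $\gamma_i$ uniformly from the elements of $\Gamma_k$ that map $K^k$ to the lexicographically first member of its orbit. It outputs
$$W_i\equiv(\gamma_i,\varphi_i(\gamma_iX_i^k)).$$
This test channel satisfies (4) with $\hat\sigma(\gamma,m)\equiv(\gamma\sigma^{-1},m)$. Since $H(W_i)\le k(R_i+\delta)+\log|\Gamma_k|$, the rates $R_i+2\delta$ satisfy (2) for large $k$. The decoder applies $\psi_j$ to the messages and $\gamma_1Y^k$, and then applies $\gamma_1^{-1}$ to the result.

The following two events have probability $1-o(1)$.

1. For every $\gamma\in\Gamma_k$ and $j\in\mathcal J$, the code $(\varphi_{\mathcal I},\psi_{\mathcal J})$ has distortion at most $D_j+2\delta$ on $(\gamma X^k,\gamma Y^k)$. For a fixed $\gamma$, Hoeffding's inequality makes the failure probability exponentially small in $k$, so a union bound applies.
2. Every element of $\Gamma_k$ that fixes $K^k$ moves fewer than $\delta k/b$ positions. Indeed, let $p_*<1$ be the largest probability of a value of $K$. The sequence $K^k$ is constant on a given cycle of length $\ell\ge2$ with probability at most $p_*^{\ell-1}\le p_*^{\ell/2}$. A permutation that moves at least $\delta k/b$ positions therefore fixes $K^k$ with probability at most $p_*^{\delta k/(2b)}$, and a union bound applies again.

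Since $\gamma_1^{-1}\gamma_i$ fixes $K^k$, the second event implies that $\gamma_iX_i^k$ and $\gamma_1X_i^k$ differ in fewer than $\delta k/b$ positions. Thus, in all but $L\delta k/b$ blocks, the messages are those of $\gamma_1X^k$. The expected distortion is at most $D_j+2\delta+L\delta d_{\max}+o(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix

### A. A Letter Hidden in Shuffled Rows

The second step of the next proof reveals a few coordinates in order to make the others nearly independent. This device is known as wringing [20], pinning [21] or correlation rounding [22]. Its use to obtain product-form posterior distributions is familiar from the cavity method for random factor graphs [23].

Let $M\ge2(L+|\mathcal X|+3)$ be even. Let $(X(\ell),Y(\ell))$, $\ell\in[M]$, be independent with distribution $P$. Independently of these, let $\pi_1,\dots,\pi_L$ be independent and uniform on $\mathrm{Alt}_M$. Define an $L\times M$ array $\xi$ and positions $U_i$ by
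$$\xi_i(\pi_i(\ell))\equiv X_i(\ell),\qquad U_i\equiv\pi_i(M).$$
Let $V$ be the finite-valued output of a channel with input $\xi$. Assume that this channel is equivariant, in the sense of (4), under separate even permutations of the rows. Write $\xi(\ell)$ for the $\ell$th column, and put $Q_r\equiv(V,\xi(1),\dots,\xi(r))$.

**Lemma 1.** For $0\le r<M/2$, let $\nu_r$ be the distribution of $(Q_r,U_{\mathcal I},X(M),Y(M))$ conditioned on $\min_iU_i>r$. There are distributions $\tilde\nu_r$ of the product form (3) such that
$$\frac2M\sum_{r=0}^{M/2-1}\|\nu_r-\tilde\nu_r\|=O(M^{-1/2}).$$
If $V$ determines the row $\xi_i$, then $(Q_r,U_i)$ determines $X_i$ under $\tilde\nu_r$.

*Proof.* Probabilities $\mu$, expectations and entropies below refer to the unconditioned distribution. For $u\in[M]^L$, write $\xi[u]\equiv(\xi_i(u_i))_{i\in\mathcal I}$.

*Step 1: the distribution of the positions.* Two of $X_i(1),\dots,X_i(M-1)$ are equal, so some transposition fixes both the $i$th source row and the position $M$. Hence, given the source, $(\xi_i,U_i)$ has the same distribution as if $\pi_i$ were uniform on $\mathrm{Sym}_M$. That is, $\xi_i$ is a uniform rearrangement of the row, and $U_i$ is uniform on the positions where $\xi_i$ equals $X_i(M)$.

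Let $\hat P$ be the empirical distribution of the $M$ source letters, with marginals $\hat P_i$. Given $\hat P$, the letter $(X(M),Y(M))$ has distribution $\hat P$ and is independent of $(\xi,V)$. Therefore
$$\mu(u,x,y|\xi,V,\hat P)=\hat P(x,y)\,\frac{\chi(\xi[u]=x)}{\prod_iM\hat P_i(x_i)},\tag{17}$$
with $0/0\equiv0$. Replacing $\hat P$ and $\hat P_i$ by $P$ and $P_i$ in (17) changes it, in $\ell_1$ norm, by
$$\sum_{x,y}\Big|\hat P(x,y)-P(x,y)\prod_i\frac{\hat P_i(x_i)}{P_i(x_i)}\Big|.$$
The expectation of this sum is $O(M^{-1/2})$, because every empirical frequency has variance at most $1/M$.

The vector $U_{\mathcal I}$ is uniform on $[M]^L$, so the conditioning event has probability $(1-r/M)^L\ge2^{-L}$. Taking marginals and restricting to this event gives $\|\nu_r-\nu_r'\|=O(M^{-1/2})$, where $\nu_r'$ is the measure
$$\nu_r'(q,u,x,y)\equiv\mu(Q_r=q)\,P(x,y)\,\frac{\mu(\xi[u]=x|Q_r=q)}{\prod_i(M-r)P_i(x_i)},\qquad u\in\{r+1,\dots,M\}^L.\tag{18}$$

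*Step 2: factorization.* For $u\in\{r+1,\dots,M\}^L$, define
$$\theta_r\equiv\sum_iH(\xi_i(u_i)|Q_r)-H(\xi[u]|Q_r).$$
This is the expected divergence of the conditional distribution of $\xi[u]$ from the product of its marginals.

Separate even permutations of the rows preserve the distribution of $(\xi,V)$, up to a relabeling of $V$. Those that fix $1,\dots,r$ act transitively on $\{r+1,\dots,M\}^L$. Hence $\theta_r$ does not depend on $u$. For the same reason, $H(\xi(\ell)|Q_r)$ equals $a_r\equiv H(\xi(r+1)|Q_r)$ for every $\ell>r$.

We may therefore choose $u_i=r+i$, which puts the entries of $\xi[u]$ in different columns. This gives
$$\theta_r\le\sum_{i=2}^LI\big(\xi(r+i);\xi(r+1),\dots,\xi(r+i-1)\,\big|\,Q_r\big)=\sum_{i=2}^L(a_r-a_{r+i-1}).$$
Since $0\le a_r\le\log|\mathcal X|$, the sum over $r$ telescopes to
$$\sum_{r=0}^{M/2-1}\theta_r\le L^2\log|\mathcal X|.$$

Now replace the conditional probability in (18) by the product of its marginals. The result is
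$$\nu_r''(q,u,x,y)\equiv\mu(Q_r=q)\,P(x,y)\prod_i\lambda_i(u_i|x_i,q),$$
where
$$\lambda_i(u_i|x_i,q)\equiv\frac{\mu(\xi_i(u_i)=x_i|Q_r=q)}{(M-r)P_i(x_i)}.$$
Pinsker's inequality gives $\|\nu_r'-\nu_r''\|=O(\sqrt{\theta_r})$. By Jensen's inequality, the average of this error over $r$ is $O(M^{-1/2})$.

*Step 3: normalization.* Put $c_i(x_i,q)\equiv\sum_{u_i>r}\lambda_i(u_i|x_i,q)$. Then $P_i(x_i)c_i(x_i,Q_r)$ is the conditional expectation, given $Q_r$, of the frequency of $x_i$ among $\xi_i(r+1),\dots,\xi_i(M)$. Under $\mu$, the entries of this row are independent with distribution $P_i$. Thus, for each fixed $x_i$,
$$0\le c_i\le1/P_i(x_i),\qquad E|c_i(x_i,Q_r)-1|=O(M^{-1/2}).\tag{19}$$

Let $\kappa_i\equiv\lambda_i/c_i$ when $c_i>0$. When $c_i=0$, let $\kappa_i$ output a new symbol that identifies $x_i$. Define $\tilde\nu_r$ by (3), using these channels and $\mu_Q(q)\equiv\mu(Q_r=q)$. By (19),
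$$\|\nu_r''-\tilde\nu_r\|=\sum_{x,y}P(x,y)\,E\Big|\prod_ic_i(x_i,Q_r)-1\Big|=O(M^{-1/2}).$$
Adding the three errors proves the bound.

If $V$ determines $\xi_i$, then $\lambda_i(u_i|x_i,q)>0$ only when $q$ specifies $\xi_i(u_i)=x_i$. This proves the last assertion. ∎

### B. Continuity of Conditional Entropy

The following estimate is standard. We include its short proof.

**Lemma 2.** If two distributions of $(X,V)$ are at total variation distance $\delta$, their values of $H(X|V)$ differ by at most $\delta\log|\mathcal X|+h(\delta)$, whatever the finite alphabet of $V$.

*Proof.* Write each distribution as a mixture of a common distribution, with weight $1-\delta$, and a remainder, with weight $\delta$. Let $H_0$ be the conditional entropy under the common distribution. Conditioning on the mixture label lowers $H(X|V)$ by at most $h(\delta)$. Hence both values lie between $(1-\delta)H_0$ and $(1-\delta)H_0+\delta\log|\mathcal X|+h(\delta)$. ∎
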